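\documentclass[1p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,mathtools,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{rmrk}{Remark}
\newtheorem{fact}{Fact}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\bm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{An Accelerated Splitting Algorithm With Optimal Matrix-Vector Complexity for
Moreau Enhanced Minimization Induced Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

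\begin{abstract}
This paper determines how fast generalized Moreau enhanced minimization induced (GME-MI)
least-squares models can be solved. Kuroda proved that a proximal splitting algorithm
converges to a global minimizer of such a model when
$\lambda L^\top B^\top BL\preceq\theta A^\top A$ holds with $\theta=1$, but gave no rate.
Under weaker assumptions on the seed function, we construct an algorithm that also converges
to a global minimizer and whose objective error is $O(1/(k+(1-\theta)k^2))$ after $O(k)$
products with $A$, $B$, and their transposes. Thus, for every $\theta<1$, the accelerated rate
$O(1/k^2)$ of convex regularization survives the nonconvex enhancement, without strong
convexity. We also prove a lower bound for all deterministic algorithms that matches this rate
up to an absolute constant, uniformly in $\theta\in(0,1]$. In particular, acceleration is
impossible at $\theta=1$, even for the generalized minimax concave penalty.
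\end{abstract}
\end{frontmatter}

\section{Introduction}

Convex penalties make linear inverse problems tractable, at the price of shrinking the large
components of the estimate. The convex-nonconvex strategy reduces this bias by using a
nonconvex penalty whose negative curvature is absorbed by the data-fidelity term. Its
best-known instances are the generalized minimax concave (GMC) penalty \cite{Selesnick} and the
linearly involved generalized Moreau enhanced (LiGME) models \cite{Abe,YataC}.

Kuroda \cite{Kuroda} extended this strategy to \emph{minimization induced (MI)} penalties, such
as the latent optimally partitioned (LOP)-$\ell_2/\ell_1$ penalty and total generalized
variation (TGV). The main result of that paper, \cite[Theorem 2]{Kuroda}, is that a proximal
splitting algorithm converges to a global minimizer of the resulting GME-MI model whenever
\begin{equation}\label{eq:theta}
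\lambda L^\top B^\top BL\preceq\theta A^\top A
\end{equation}
holds with $\theta=1$. Here $A$ is the measurement matrix, $L$ is the analysis matrix, $B$
shapes the penalty, and $\lambda$ is the regularization parameter. In practice
$\theta\in(0,1]$ is chosen by the user and sets the amount of nonconvexity.

The theorem says nothing about speed. In the applications of \cite{Kuroda}, the proximal steps
take linear time, and the cost is dominated by products with $A$ and $B$. For a convex penalty,
$k$ such products suffice for an objective error $O(1/k^2)$ \cite{FISTA,LanOuyang}. This leads
to the following question: how much of this speed is lost through nonconvex enhancement?

We answer this question up to absolute constants. Our contributions are the following.
\begin{enumerate}
\item We design a splitting algorithm that converges to a global minimizer under weaker
assumptions than those of \cite[Theorem 2]{Kuroda}. Its objective error after $O(k)$ products
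with $A,B,A^\top,B^\top$ is $O(1/(k+(1-\theta)k^2))$ (Theorem \ref{theo:upper}). It uses the
same kinds of elementary operations as the algorithm of \cite{Kuroda}, whose worst-case error
is at least of order $1/k$ for every $\theta$ (Remark \ref{rmrk:old}).
\item For models such as GMC and group GMC, the algorithm reduces to a single loop with one
proximal step per iteration (Corollary \ref{coro:single}).
\item We show that no deterministic algorithm has a better dependence on $k$ or on $\theta$
(Theorem \ref{theo:lower}). After normalization, the number of products needed for accuracy
$\varepsilon$ is
\[
\Theta\Bigl(\min\Bigl\{\frac1\varepsilon,\frac1{\sqrt{(1-\theta)\varepsilon}}\Bigr\}\Bigr).
\]
\end{enumerate}

\subsection{Comparison With Related Work}

The splitting algorithms in \cite{Selesnick,Abe,YataC,Kuroda} come with asymptotic convergence
guarantees. The same is true of the difference-of-convex algorithm in \cite{ZhangYamada}, of the
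extension to non-quadratic data fidelities in \cite{YataKume}, and of the Anderson accelerated
schemes in \cite{Heng}, whose speed-up is demonstrated numerically. The recent nonconvex
variants of the LOP penalty in \cite{Furuhashi} give up the guarantee of global optimality. To
our knowledge, neither an accelerated worst-case rate nor a complexity lower bound reflecting
the nonconvexity has been proved for these models, even for GMC.

The natural benchmark comes from general saddle-point theory. A Moreau enhanced model is a
bilinearly coupled convex-concave problem \cite{Selesnick}, for which averaged first-order
methods give the rate $O(1/k)$ \cite{MirrorProx,CP}. For general problems of this kind, that
rate cannot be improved without strong convexity \cite{OuyangXu}. Theorem \ref{theo:upper}
goes beyond it because, for $\theta<1$, the coupling is dominated by the two quadratic terms,
even though both may be singular. We exploit this by a lifting in which the quadratic part of
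the optimality condition has an explicit inverse that is strongly monotone with modulus
$1-\theta$.

The tools applied to the lifted problem are known. Growing steps under one-sided strong
convexity or strong monotonicity come from \cite{CP,Bot}, and the primal-dual view of Nesterov's
acceleration is developed in \cite{LanZhou}. Our correction step is of the type in
\cite{Tseng}. The inner loop follows the sliding idea of \cite{Lan,LanOuyang,LanOuyangZhou},
with the primal-dual step of \cite{CP} read in the metric of \cite{HeYuan}. Convergence of the
averages uses the ergodic argument of \cite{Passty}. The lower bound uses the classical chain
matrix and resisting oracle \cite{Nemirovsky,Nesterov}. Its new element is to hide the chain
inside the generalized Moreau envelope, which produces the factor $1/(1-\theta)$.

\subsection{Paper Organization}

Section \ref{sect:prelim} fixes notation, and Section \ref{sect:model} recalls the model.
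Section \ref{sect:alg} contains the algorithm and its analysis, and Section \ref{sect:lower}
contains the lower bound. Section \ref{sect:concl} concludes. Two technical verifications are
deferred to the appendices.

\section{Preliminaries}\label{sect:prelim}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix.
For $P\succeq O$, we set $\ip{x}{x'}_P\coloneqq\ip{x}{Px'}$ and $\|x\|_P^2\coloneqq\ip xx_P$.
The all-ones vector is $\one$, and the first standard basis vector is $e_1$. The class of proper
lower semicontinuous convex functions on $\R^n$ is $\Gamma_0(\R^n)$. For $f$ in this class,
$f^*$, $\partial f$, and $f^\infty$ are its conjugate, subdifferential, and recession function.
We call $f$ \emph{prox-friendly} if $\prox_{\gamma f}$ can be computed for all $\gamma>0$; by
Moreau's identity, $f^*$ is then prox-friendly too. The indicator function of a closed convex
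set $\C$ is $\iota_\C$, and the projection onto it is $P_\C$.

\subsection{Tools in Convex Analysis}

\begin{fact}[{\cite[Theorems 8.4, 8.6, 10.1, 23.8, 23.9, and 24.7]{Rockafellar}}]
\label{fact}\hfill
\begin{enumerate}
\item[a)] A nonempty closed convex set is bounded if and only if it has no nonzero recession
direction. A function $f\in\Gamma_0(\R^n)$ that is bounded above on a ray of direction $d$
satisfies $f^\infty(d)\le0$. If $f^\infty(\pm d)\le0$, then $f$ is invariant under translations
along $d$.
\item[b)] If $h\in\Gamma_0(\R^p)$ and $\ran W\cap\ri\dom h\ne\varnothing$, then
$\partial(h\circ W)=W^\top\circ\partial h\circ W$. The subdifferential sum rule holds if all
but one of the convex summands are finite everywhere.
\item[c)] A proper convex function is continuous on the relative interior of its domain. If it
is finite everywhere, its subdifferentials are nonempty and uniformly bounded on bounded sets.
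\end{enumerate}
\end{fact}

We will also use the identity
\begin{equation}\label{eq:three}
2\ip{z''-z'}{z'-z}_P=\|z''-z\|_P^2-\|z'-z\|_P^2-\|z''-z'\|_P^2 .
\end{equation}

\section{GME-MI Model}\label{sect:model}

The next assumption and definition are those of \cite{Kuroda}.

\begin{asmp}\label{asmp:seed}
The seed function $\varphi\in\Gamma_0(\R^m\times\R^l)$ has a finite infimum, and each section
$\varphi(u,\cdot)$, $u\in\R^m$, is proper and coercive.
\end{asmp}

The MI penalty $\psi(u)\coloneqq\min_\sigma\varphi(u,\sigma)$ is then finite, convex, and
bounded below, and the minimum is attained \cite[Lemmas 1 and 2]{Kuroda}.

\begin{defn}
Let $\C\subset\R^n$ be nonempty, closed, and convex, let $\lambda>0$ and $L\in\R^{m\times n}$,
and let $A$, $B$, and $y$ have compatible sizes. The GME-MI model is
\begin{equation}\label{eq:model}
\minimize_{x\in\C}\ J(x)\coloneqq\tfrac12\|y-Ax\|^2+\lambda\psi(Lx)
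-\lambda\inf_{v\in\R^m}\bigl[\psi(v)+\tfrac12\|B(Lx-v)\|^2\bigr].
\end{equation}
Its solution set is $\mathcal S$ and its optimal value is $J^\star$. The set of vectors $v$
attaining the infimum in \eqref{eq:model} is $\mathcal V(x)$.
\end{defn}

Throughout, \eqref{eq:theta} holds with a known $\theta\in(0,1]$, we write
$\mu\coloneqq1-\theta$, and $\beta>0$ is a known number with
\begin{equation}\label{eq:beta}
\max\{\|A\|^2,\lambda\|B\|^2\}\le\beta .
\end{equation}
The function $\Phi(x,v)\coloneqq\frac12\|y-Ax\|^2-\frac\lambda2\|B(Lx-v)\|^2$ is convex in $x$
by \eqref{eq:theta} and concave in $v$. Hence
\begin{equation}\label{eq:sup}
J(x)=\sup_v\bigl[\Phi(x,v)+\lambda\psi(Lx)-\lambda\psi(v)\bigr]
\end{equation}
is finite, convex, and continuous.

A bound that is uniform over models needs a measure of the initial distance. As in other
saddle-point problems, this measure must involve the inner variable as well.

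\begin{defn}\label{defn:local}
Let $R>0$ and $\varepsilon\in(0,\infty]$. The model is \emph{$(R,\varepsilon)$-localized at
$(x_0,v_0)$} if there is $x^\star\in\mathcal S$ such that, for every $x\in\C$ with
$J(x)\le J^\star+\varepsilon$, some $v\in\mathcal V(x)$ satisfies
$\|x^\star-x_0\|^2+\|v-v_0\|^2\le R^2$.
\end{defn}

Under the assumptions below, Lemma \ref{lemm:cert}(c) shows that such an $R$ exists for every
finite $\varepsilon$ if $\mathcal S$ is nonempty and bounded, and for $\varepsilon=\infty$ if
$\C$ is bounded.

\section{Accelerated Algorithm for GME-MI Model}\label{sect:alg}

\subsection{Technical Assumptions and Lemmas}

\begin{asmp}\label{asmp:form}
We have $\varphi=h\circ W$, where $h\in\Gamma_0(\R^p)$ is prox-friendly,
$W(u,\sigma)=W_1u+W_2\sigma$ is linear, and $\ran W\cap\ri\dom h\neq\varnothing$. The projection
$P_\C$ is computable.
\end{asmp}

\begin{asmp}\label{asmp:rec}
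The cone $\{d\in\R^m\mid Bd=0,\ \psi^\infty(d)\le0\}$ is a linear subspace.
\end{asmp}

Assumption \ref{asmp:rec} holds if $\psi$ is even, if $\psi$ is coercive, or if $B$ is
injective. Both assumptions follow from the hypotheses of \cite[Theorem 2]{Kuroda}; see
\ref{app:valid}. In particular, they cover the GME-LOP-$\ell_2/\ell_1$ and GME-TGV models.
Assumptions \ref{asmp:seed}--\ref{asmp:rec} are in force for the rest of this section.

Put $\Lambda(u,\sigma,a)\coloneqq\ip a{W(u,\sigma)}-h^*(a)$. We call $(\sigma,a)$ a
\emph{certificate} of $(u,r)\in\R^m\times\R^m$ if
\[
a\in\partial h(W(u,\sigma))\quad\text{and}\quad W^\top a=(r,0).
\]
The following lemma is proved in \ref{app:cert}.

\begin{lemm}\label{lemm:cert}\hfill
\begin{enumerate}
\item[a)] If $(\sigma,a)$ is a certificate of $(u,r)$, then for all $u',\sigma',a'$,
\[
\Lambda(u,\sigma,a')\le\psi(u),\qquad \Lambda(u',\sigma',a)=\psi(u)+\ip r{u'-u}.
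\]
\item[b)] Every $(u,r)$ with $r\in\partial\psi(u)$ has a certificate. If $\|u\|\le\rho$, it
can be chosen with norm bounded in terms of $h$, $W$, and $\rho$ only.
\item[c)] For every bounded $X\subset\R^n$, there is a bounded set that meets $\mathcal V(x)$
for all $x\in X$.
\end{enumerate}
\end{lemm}

We now split the optimality condition into a part that involves products with $A$ and $B$ and a
part that does not. We use the variable
$z=(x,\sigma,v,\tau,a,b)\in\R^n\times\R^l\times\R^m\times\R^l\times\R^p\times\R^p$; accents and
indices on $z$ carry over to its components. The second part is described by
\begin{gather*}
F(z)\coloneqq\iota_\C(x)-\ip{A^\top y}{x}+\lambda h^*(a)+\lambda h^*(b),\\
K(x,\sigma,v,\tau)\coloneqq\bigl(W(Lx,\sigma),W(v,\tau)\bigr),\qquad
N\coloneqq\lambda\begin{bmatrix}O&K^\top\\-K&O\end{bmatrix}.
\end{gather*}
For the first part, note that $Q_\theta\coloneqq A^\top A-(\lambda/\theta)L^\top B^\top BL$ is
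positive semidefinite by \eqref{eq:theta}. Define
\begin{gather*}
Ez\coloneqq\bigl(\sqrt{\lambda/\theta}\,BLx,\ \sqrt\lambda\,Bv,\ Q_\theta^{1/2}x\bigr),\\
M\coloneqq\begin{bmatrix}\mu I&\sqrt\theta I&O\\-\sqrt\theta I&I&O\\O&O&I\end{bmatrix},\qquad
\Gamma\coloneqq M^{-1}=\begin{bmatrix}I&-\sqrt\theta I&O\\\sqrt\theta I&\mu I&O\\O&O&I
\end{bmatrix}.
\end{gather*}
Direct multiplication gives
\begin{equation}\label{eq:EME}
\begin{aligned}
E^\top MEz&=\bigl(A^\top Ax-\lambda L^\top B^\top B(Lx-v),\,0,\,
-\lambda B^\top B(Lx-v),\,0,0,0\bigr),\\
\|Ez\|^2&=\|Ax\|^2+\lambda\|Bv\|^2 .
\end{aligned}
\end{equation}
The symmetric parts $S\coloneqq\diag(\mu I,I,I)$ of $M$ and $\Sigma\coloneqq\diag(I,\mu I,I)$ of
$\Gamma$ satisfy
\begin{equation}\label{eq:S}
S=M\Sigma M^\top,\qquad\Sigma\succeq\mu I,\qquad\|S\|\le1,\qquad\|M-S\|\le1 .
\end{equation}
Finally, let $\mathcal Z\coloneqq\{z\mid0\in\partial F(z)+Nz+E^\top MEz\}$.

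\begin{lemm}\label{lemm:kkt}
Let $x^\star\in\mathcal S$, $v^\star\in\mathcal V(x^\star)$, and
$s^\star\coloneqq B^\top B(Lx^\star-v^\star)$. Then $s^\star\in\partial\psi(v^\star)$, and there
is $r^\star\in\partial\psi(Lx^\star)$ such that
$z^\star=(x^\star,\sigma^\star,v^\star,\tau^\star,a^\star,b^\star)\in\mathcal Z$ for all
certificates $(\sigma^\star,a^\star)$ of $(Lx^\star,r^\star)$ and $(\tau^\star,b^\star)$ of
$(v^\star,s^\star)$.
\end{lemm}

\begin{proof}
The first claim is Fermat's rule for $v^\star$. Add the subgradient inequalities of $\psi$ at
$v^\star$ and of $\frac12\|B\cdot\|^2$ at $Lx^\star-v^\star$. For all $x$ and $v$, this gives
\[
\psi(v)+\tfrac12\|B(Lx-v)\|^2\ge\psi(v^\star)+\tfrac12\|B(Lx^\star-v^\star)\|^2
+\ip{s^\star}{L(x-x^\star)} .
\]
So, up to an additive constant, the convex function
$\frac12\|y-Ax\|^2+\lambda\psi(Lx)-\lambda\ip{s^\star}{Lx}$ majorizes $J$ and touches it at
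$x^\star$. It is therefore minimized over $\C$ at $x^\star$, and Fact \ref{fact}(b) yields
$r^\star\in\partial\psi(Lx^\star)$ with
\[
0\in\partial\iota_\C(x^\star)+A^\top(Ax^\star-y)+\lambda L^\top(r^\star-s^\star).
\]
By \eqref{eq:EME}, this is the $x$-component of the inclusion defining $\mathcal Z$. The other
five components follow from the definition of a certificate and
$\partial h^*=(\partial h)^{-1}$.
\end{proof}

\subsection{Design of Proposed Algorithm and Its Convergence Rate}

Fix $\gamma>0$ with $\gamma\|K\|<1$, fix $\nu\ge1$, and put
$\gamma_0\coloneqq(\lambda/\gamma+\nu\beta)^{-1}$. A vector $g\in\ran E^\top$ has the form
$(g_x,0,g_v,0,0,0)$. For such $g$, define $T_g\colon z\mapsto\hat z$ by
\begin{equation}\label{eq:T}
\begin{aligned}
\hat x&=P_\C[x-\gamma_0(g_x-A^\top y+\lambda L^\top W_1^\top a)],\qquad
\hat\sigma=\sigma-\gamma W_2^\top a,\\
\hat v&=v-\gamma_0(g_v+\lambda W_1^\top b),\qquad\hat\tau=\tau-\gamma W_2^\top b,\\
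\hat a&=\prox_{\gamma h^*}\bigl(a+\gamma W(L(2\hat x-x),2\hat\sigma-\sigma)\bigr),\\
\hat b&=\prox_{\gamma h^*}\bigl(b+\gamma W(2\hat v-v,2\hat\tau-\tau)\bigr).
\end{aligned}
\end{equation}
Once $A^\top y$ is stored, $T_g$ needs no product with $A$ or $B$. Algorithm \ref{alg} uses the
parameters
\begin{equation}\label{eq:par}
c_k\coloneqq1+\frac{\mu k}{11},\qquad n_k\coloneqq\lfloor2\nu c_k\rfloor,\qquad
t_k\coloneqq\frac{n_k+1}2,\qquad\alpha_k\coloneqq5\nu c_k^2 .
\end{equation}
Its rate is expressed through
\[
\kappa_k\coloneqq\sum_{i<k}c_i=k+\frac{(1-\theta)k(k-1)}{22}\ \ge\ \frac{k+(1-\theta)k^2}{22}.
\]

\begin{algorithm}[t]
\caption{Accelerated solver for GME-MI model \eqref{eq:model}}\label{alg}
\KwIn{$\theta$ and $\beta$ satisfying \eqref{eq:theta} and \eqref{eq:beta}; $\gamma>0$ with
$\gamma\|K\|<1$; $\nu\ge1$; any $z_0$.}
$w_0=MEz_0$\;
\For{$k=0,1,2,\ldots$}{
$\tilde w_k=(\alpha_kI+t_k\Gamma)^{-1}(\alpha_kw_k+t_kEz_k)$\;
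$g_k=E^\top\tilde w_k$ and $z_{k,0}=z_k$\;
\For{$j=1,\ldots,n_k$}{
$z_{k,j}=T_{g_k}\bigl((n_kz_{k,j-1}+z_k)/(n_k+1)\bigr)$\;}
$\tilde z_k=n_k^{-1}\sum_{j=1}^{n_k}z_{k,j}$ and $z_{k+1}=(\tilde z_k+z_{k,n_k})/2$\;
$w_{k+1}=\tilde w_k+(t_k/\alpha_{k+1})E(\tilde z_k-z_k)$\;
$\bar z_{k+1}=\sum_{i\le k}t_i\tilde z_i\big/\sum_{i\le k}t_i$, with output $\bar x_{k+1}$\;}
\end{algorithm}

\begin{rmrk}[Computational cost of Algorithm \ref{alg}]\label{rmrk:cost}
Inverting $\alpha_kI+t_k\Gamma$ amounts to inverting a scalar $2\times2$ matrix. The square root
$Q_\theta^{1/2}$ is never formed. Indeed, the third blocks of $w_k$ and $\tilde w_k$ are
$Q_\theta^{1/2}\xi_k$ and $Q_\theta^{1/2}\tilde\xi_k$, where
\[
\xi_0=x_0,\qquad\tilde\xi_k=\frac{\alpha_k\xi_k+t_kx_k}{\alpha_k+t_k},\qquad
\xi_{k+1}=\tilde\xi_k+\frac{t_k}{\alpha_{k+1}}(\tilde x_k-x_k),
\]
and they enter $g_k$ only through $Q_\theta\tilde\xi_k$. Hence an outer iteration uses at most
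ten products with $A,B,A^\top,B^\top$. The first $k$ outer iterations evaluate \eqref{eq:T} at
most $2\nu\kappa_k$ times.
\end{rmrk}

\begin{theo}\label{theo:upper}
Suppose that Assumptions \ref{asmp:seed}--\ref{asmp:rec}, \eqref{eq:theta}, and \eqref{eq:beta}
hold, and that $\mathcal S\ne\varnothing$. Then Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item[a)] For every $\nu\ge1$ and every $z_0$, the sequence $(\bar x_k)_{k\ge1}$ lies in $\C$,
converges to a point of $\mathcal S$, and satisfies
\[
J(\bar x_k)-J^\star=O\Bigl(\frac1{k+(1-\theta)k^2}\Bigr).
\]
\item[b)] For every $R>0$ there is $\nu_0\ge1$, depending only on
$h,W,L,\lambda,\gamma,\beta,z_0,R$ and not on $A,B,y,\theta$, with the following property. If
$\nu\ge\nu_0$ and the model is $(R,\varepsilon)$-localized at $(x_0,v_0)$, then
\[
(\forall k\ge1)\qquad\min\{J(\bar x_k)-J^\star,\ \varepsilon\}\le\frac{363\,\beta R^2}{\kappa_k}.
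\]
\end{enumerate}
\end{theo}

By Remark \ref{rmrk:cost}, for $\theta<1$ an error $\varepsilon$ is reached with
$O(\varepsilon^{-1/2})$ products with $A,B,A^\top,B^\top$ and $O(\varepsilon^{-1})$ evaluations
of \eqref{eq:T}.

\begin{proof}
Define the positive definite matrices
\[
P_0\coloneqq\lambda\begin{bmatrix}\gamma^{-1}I&-K^\top\\-K&\gamma^{-1}I\end{bmatrix},\qquad
P\coloneqq P_0+\nu\beta\diag(I,O,I,O,O,O).
\]
By \eqref{eq:beta} and \eqref{eq:EME},
\begin{equation}\label{eq:EP}
\nu\|Ez\|^2\le\nu\beta(\|x\|^2+\|v\|^2)\le\|z\|_P^2 .
\end{equation}

\emph{Step 1: the inner loop.}
Writing the projection and the proximity operators in \eqref{eq:T} as resolvents, we find that
$\hat z=T_g(z')$ satisfies $P(z'-\hat z)\in\partial F(\hat z)+N\hat z+g$. In particular, all
$z_{k,j}$ with $j\ge1$, and hence all $\tilde z_k$ and $\bar z_k$, lie in $\dom F$. Since $N$ is
skew-symmetric, every $z\in\dom F$ satisfies
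\begin{multline*}
F(z_{k,j})-F(z)+\ip{Nz+g_k}{z_{k,j}-z}\\
\le\frac{n_k}{n_k+1}\ip{z_{k,j-1}-z_{k,j}}{z_{k,j}-z}_P
+\frac1{n_k+1}\ip{z_k-z_{k,j}}{z_{k,j}-z}_P .
\end{multline*}
Apply \eqref{eq:three} to both inner products and sum over $j$. The first one telescopes after
its last square is dropped. To the second one and to the left-hand side we apply Jensen's
inequality. Multiplying by $(n_k+1)/(2n_k)$ gives
\begin{multline}\label{eq:inner}
t_k\bigl[F(\tilde z_k)-F(z)+\ip{Nz+E^\top\tilde w_k}{\tilde z_k-z}\bigr]\\
\le\tfrac12\|z_k-z\|_P^2-\tfrac14\|\tilde z_k-z\|_P^2-\tfrac14\|z_{k,n_k}-z\|_P^2
-\tfrac14\|\tilde z_k-z_k\|_P^2 .
\end{multline}

\emph{Step 2: the outer loop.}
We have $t_k(\Gamma\tilde w_k-Ez_k)=\alpha_k(w_k-\tilde w_k)$. Using \eqref{eq:three} and
expanding $\|w_{k+1}-w\|^2$, we obtain for every $w$
\begin{equation}\label{eq:outer}
\begin{aligned}
t_k\ip{\Gamma\tilde w_k-E\tilde z_k}{\tilde w_k-w}
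={}&\frac{\alpha_k}2\|w_k-w\|^2-\frac{\alpha_{k+1}}2\|w_{k+1}-w\|^2
-\frac{\alpha_k}2\|\tilde w_k-w_k\|^2\\
&+\frac{\alpha_{k+1}-\alpha_k}2\|\tilde w_k-w\|^2
+\frac{t_k^2}{2\alpha_{k+1}}\|E(\tilde z_k-z_k)\|^2 .
\end{aligned}
\end{equation}
From \eqref{eq:par} we get $\nu c_k\le t_k\le\frac32\nu c_k$, and therefore
\begin{equation}\label{eq:parineq}
\alpha_{k+1}-\alpha_k=\frac{5\nu\mu}{11}\Bigl(2c_k+\frac\mu{11}\Bigr)
\le\frac{115}{121}\mu\nu c_k\le\mu t_k,\qquad
\frac{t_k^2}{2\nu\alpha_{k+1}}\le\frac9{40}.
\end{equation}
Set $V_k(z,w)\coloneqq\frac12\|z_k-z\|_P^2+\frac{\alpha_k}2\|w_k-w\|^2$ and
\begin{align*}
G(z',w';z,w)\coloneqq{}&F(z')-F(z)+\ip{Nz+E^\top w}{z'-z}\\
&+\ip{\Gamma w-Ez}{w'-w}+\tfrac12\|w'-w\|_\Sigma^2 .
\end{align*}
The left-hand sides of \eqref{eq:inner} and \eqref{eq:outer} add up to
$t_kG(\tilde z_k,\tilde w_k;z,w)+\frac{t_k}2\|\tilde w_k-w\|_\Sigma^2$. We now use
$\Sigma\succeq\mu I$, \eqref{eq:EP}, \eqref{eq:parineq}, and
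\begin{equation}\label{eq:merge}
\tfrac12\|z_{k+1}-z\|_P^2\le\tfrac14\|\tilde z_k-z\|_P^2+\tfrac14\|z_{k,n_k}-z\|_P^2
\end{equation}
to conclude that
\begin{equation}\label{eq:lyap}
t_kG(\tilde z_k,\tilde w_k;z,w)+\tfrac1{40}\|\tilde z_k-z_k\|_P^2
+\tfrac{\alpha_k}2\|\tilde w_k-w_k\|^2\le V_k(z,w)-V_{k+1}(z,w).
\end{equation}

Lemmas \ref{lemm:cert} and \ref{lemm:kkt} show that $\mathcal Z\ne\varnothing$. For any
$z^\star\in\mathcal Z$, the subgradient inequality gives
$G(\cdot,\cdot\,;z^\star,MEz^\star)\ge0$. Thus $V_k(z^\star,MEz^\star)$ is nonincreasing,
$(w_k)$ is bounded, and
\begin{equation}\label{eq:small}
\tilde z_k-z_k\to0,\qquad\tilde w_k-w_k\to0 .
\end{equation}
The same computation without \eqref{eq:merge} gives
\[
\tfrac14\|\tilde z_k-z^\star\|_P^2\le V_k(z^\star,MEz^\star)\le V_0(z^\star,MEz^\star)
\le\tfrac{21}2\|z_0-z^\star\|_P^2,
\]
where the last step uses $\alpha_0=5\nu$, $\|M\|\le2$, and \eqref{eq:EP}. Since $\sqrt{42}<6.5$,
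\begin{equation}\label{eq:bounded}
\|\bar z_k-z_0\|_P\le7.5\,\|z^\star-z_0\|_P .
\end{equation}

\emph{Step 3: elimination of $w$.}
Let $\bar w_k$ be the average of $\tilde w_0,\dots,\tilde w_{k-1}$ with weights $t_i$. The
function $G$ is convex in $(z',w')$, and $\sum_{i<k}t_i\ge\nu\kappa_k$. Summing \eqref{eq:lyap}
therefore yields
\[
G(\bar z_k,\bar w_k;z,w)\le\frac{V_0(z,w)}{\nu\kappa_k}\qquad
\text{for all }z\in\dom F\text{ and all }w .
\]
Put $e\coloneqq E(\bar z_k-z)$ and choose $w\coloneqq MEz+Se$. By \eqref{eq:S},
$\Gamma w-Ez=\Sigma M^\top e$, and so
\[
\ip{\Gamma w-Ez}{\bar w_k-w}+\tfrac12\|\bar w_k-w\|_\Sigma^2
\ge-\tfrac12\|M^\top e\|_\Sigma^2=-\tfrac12\|e\|_S^2 .
\]
Moreover, $w-w_0=(M-S)E(z-z_0)+SE(\bar z_k-z_0)$. With \eqref{eq:S} and \eqref{eq:EP}, we
arrive at
\begin{equation}\label{eq:gap}
\begin{aligned}
\Delta_k(z)&\coloneqq F(\bar z_k)-F(z)+\ip{(N+E^\top ME)z}{\bar z_k-z}
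+\tfrac12\|E(\bar z_k-z)\|_S^2\\
&\le\frac{\|z-z_0\|_P^2+5\bigl(\|z-z_0\|_P+\|\bar z_k-z_0\|_P\bigr)^2}{2\nu\kappa_k}.
\end{aligned}
\end{equation}

\emph{Step 4: from $\Delta_k$ to the objective error.}
Fix $k$ and write $\bar z=\bar z_k$. By \eqref{eq:EME}, the exact second-order expansion of the
quadratic function $\Phi$ at $(x,v)$ reads
\[
\Phi(\bar x,v)-\Phi(x,\bar v)=\ip{E^\top MEz}{\bar z-z}-\ip{A^\top y}{\bar x-x}
+\tfrac12\|E(\bar z-z)\|_S^2 .
\]
Inserting the definitions of $F$ and $N$, we obtain
\begin{equation}\label{eq:saddle}
\begin{aligned}
\Delta_k(z)={}&\bigl[\Phi(\bar x,v)+\lambda\Lambda(L\bar x,\bar\sigma,a)
-\lambda\Lambda(v,\tau,\bar b)\bigr]\\
&-\bigl[\Phi(x,\bar v)+\lambda\Lambda(Lx,\sigma,\bar a)
-\lambda\Lambda(\bar v,\bar\tau,b)\bigr].
\end{aligned}
\end{equation}
Take $z^\star$ as in Lemma \ref{lemm:kkt}, and let $x'=(1-t)x^\star+t\bar x$ with $t\in(0,1]$.
Choose $v'\in\mathcal V(x')$, $r'\in\partial\psi(Lx')$, and $s'\in\partial\psi(v')$, together
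with certificates $(\sigma',a')$ of $(Lx',r')$ and $(\tau',b')$ of $(v',s')$. We test
\eqref{eq:saddle} with
\[
z^\circ\coloneqq(x^\star,\sigma^\star,v',\tau',a',b^\star)\in\dom F .
\]
By Lemma \ref{lemm:cert}(a), the second bracket is at most
\[
\Phi(x^\star,\bar v)+\lambda\psi(Lx^\star)-\lambda\psi(v^\star)
-\lambda\ip{s^\star}{\bar v-v^\star}\le J^\star,
\]
because $\Phi(x^\star,\cdot)$ is concave with gradient $\lambda s^\star$ at $v^\star$. By the
same lemma, the first bracket is at least $\ell(\bar x)$, where
\[
\ell(x)\coloneqq\Phi(x,v')+\lambda\psi(Lx')+\lambda\ip{r'}{L(x-x')}-\lambda\psi(v').
\]
The function $\ell$ is convex, and \eqref{eq:sup} gives $\ell\le J$ and $\ell(x')=J(x')$. Hence
$\ell(x^\star)\le J^\star\le\ell(x')$, and convexity along the segment forces
$\ell(\bar x)\ge\ell(x')$. We have shown that
\begin{equation}\label{eq:obj}
J(x')-J^\star\le\Delta_k(z^\circ).
\end{equation}

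\emph{Step 5: the rates.}
For (a), take $x'=\bar x_k$. These points are bounded by \eqref{eq:bounded}. By Lemma
\ref{lemm:cert}(b) and (c), $z^\circ$ can be chosen in a bounded set independent of $k$. Then
\eqref{eq:gap} and \eqref{eq:obj} give $J(\bar x_k)-J^\star=O(1/\kappa_k)$.

For (b), we may assume $J(\bar x_k)>J^\star$. Take $x^\star$ from Definition \ref{defn:local}.
By continuity, choose $x'$ with $J(x')-J^\star=\min\{J(\bar x_k)-J^\star,\varepsilon\}$. Take
$v^\star$ and $v'$ from Definition \ref{defn:local}, and all certificates from Lemma
\ref{lemm:cert}(b). That lemma gives a constant $D$, depending only on
$h,W,L,\lambda,\gamma,z_0,R$, such that
\[
\|z^\star-z_0\|_{P_0}^2\le D,\qquad\text{and}\qquad
\|z^\circ-z_0\|_{P_0}^2\le D\ \text{ if }\ \|x'-x_0\|\le11R .
\]
Let $\nu\ge\nu_0\coloneqq\max\{1,D/(\beta R^2)\}$. Then $\|z^\star-z_0\|_P^2\le2\nu\beta R^2$,
so \eqref{eq:EP} and \eqref{eq:bounded} give $\|\bar x_k-x_0\|\le7.5\sqrt2R\le11R$. Hence
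$\|x'-x_0\|\le11R$, and $\|z^\circ-z_0\|_P^2\le2\nu\beta R^2$ as well. Now \eqref{eq:bounded},
\eqref{eq:gap}, and \eqref{eq:obj} yield
\[
J(x')-J^\star\le(1+5\cdot8.5^2)\,\beta R^2/\kappa_k\le363\,\beta R^2/\kappa_k .
\]

\emph{Step 6: convergence of the whole sequence.}
Let $z^\infty$ be a cluster point of the bounded sequence $(\bar z_k)$. By \eqref{eq:gap} and
lower semicontinuity,
\[
(\forall z\in\dom F)\qquad F(z^\infty)-F(z)+\ip{(N+E^\top ME)z}{z^\infty-z}\le0 .
\]
In particular, $z^\infty\in\dom F$. Replace $z$ by $z^\infty+t(z-z^\infty)$, use the convexity
of $F$, divide by $t$, and let $t\downarrow0$. This gives $z^\infty\in\mathcal Z$.

Let $z$ and $z'$ be two cluster points and let $d\coloneqq z-z'$. If $\theta<1$, monotonicity
of $\partial F$ gives $\|Ed\|_S^2\le0$, and so $Ed=0$. If $\theta=1$, then $\alpha_k=\alpha_0$
for all $k$. In both cases, the convergence of $V_k(z,MEz)-V_k(z',MEz')$ means that
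$\ip{z_k}d_P+\alpha_0\ip{w_k}{MEd}$ converges. By \eqref{eq:small} and averaging,
\begin{equation}\label{eq:opial}
\ip{\bar z_k}d_P+\alpha_0\ip{\bar w_k}{MEd}\quad\text{converges.}
\end{equation}
If $\theta=1$, the updates give $\alpha_0(w_{k+1}-w_k)=t_k(E\tilde z_k-\Gamma\tilde w_k)$.
Summing and using the boundedness of $(w_k)$, we get $\bar w_k-ME\bar z_k\to0$. So in both cases
$\bar w_k$ may be replaced by $ME\bar z_k$ in \eqref{eq:opial}. Comparing the limits along
subsequences that tend to $z$ and to $z'$ gives $\|d\|_P^2+\alpha_0\|MEd\|^2=0$. Thus
$(\bar z_k)$ converges. The limit of $(\bar x_k)$ lies in $\mathcal S$, because $\C$ is closed,
$J$ is continuous, and $J(\bar x_k)\to J^\star$.
\end{proof}

The inner loop is needed only because $\psi$ may be hard to handle. It can be removed for GMC,
for group GMC, and for the enhanced nuclear norm.

\begin{coro}\label{coro:single}
In the setting of Theorem \ref{theo:upper}, suppose that $\psi$ and
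$\iota_\C+\lambda\psi\circ L$ are prox-friendly. Use the variable $z=(x,v)$, set $\nu=1$ and
$F(z)\coloneqq\iota_\C(x)+\lambda\psi(Lx)-\ip{A^\top y}x+\lambda\psi(v)$, and replace the inner
loop of Algorithm \ref{alg} and the line after it by
\[
z_{k+1}=\tilde z_k=\prox_{(t_k/\beta)F}\bigl(z_k-(t_k/\beta)g_k\bigr).
\]
Then the conclusions of Theorem \ref{theo:upper} hold with $\nu_0=1$.
\end{coro}

\begin{proof}
Put $N=P_0=O$, $P=\beta I$, and $z_{k,n_k}=\tilde z_k$. Then \eqref{eq:EP} holds, and
\eqref{eq:inner} follows from $\beta(z_k-\tilde z_k)\in t_k(\partial F(\tilde z_k)+g_k)$ and
\eqref{eq:three}. The proof of Lemma \ref{lemm:kkt} gives $(x^\star,v^\star)\in\mathcal Z$.
Identity \eqref{eq:saddle} holds with $\psi(u)$ in place of each $\Lambda(u,\cdot,\cdot)$. For
$z^\circ=(x^\star,v')$, its first bracket is again at least $\ell(\bar x)$, and its second is at
most $J^\star$ by \eqref{eq:sup}. The remaining steps are unchanged, with $D=0$.
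\end{proof}

\begin{rmrk}[Comparison with the algorithm of \cite{Kuroda}]\label{rmrk:old}
The rate in Theorem \ref{theo:upper}(b) cannot be obtained by a sharper analysis of
\cite[Algorithm 1]{Kuroda}. Fix $k\ge1$ and take $\C=\R^2$, $A=\diag(1,(4k)^{-1/2})$, $y=0$,
$L=O$, $B=O$, and $\psi=|\cdot|$. This model satisfies \eqref{eq:theta} for every $\theta$ and
\eqref{eq:beta} with $\beta=1$. It is $(1,\infty)$-localized at $x_0=(0,1)$, $v_0=0$. On it,
that algorithm is gradient descent with a step smaller than $2$. Every convex combination $x$ of
its first $k$ iterates has second coordinate at least $(1-\frac1{2k})^k\ge\frac12$, and so
$J(x)-J^\star\ge1/(32k)$.
\end{rmrk}

\section{Lower Complexity Bound}\label{sect:lower}

A \emph{$k$-product method} is a deterministic procedure that receives $(x_0,v_0)$,
$\theta,\beta,R,\varepsilon$, and all data of the model except $A$ and $B$. It may request $k$
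products of $A$, $B$, $A^\top$, or $B^\top$ with adaptively chosen vectors, and it then returns
a point of $\C$. All other computation is free, and no linear span condition is imposed.

\begin{theo}\label{theo:lower}
Let $\theta\in(0,1]$, $\beta>0$, $R>0$, $k\ge1$, and
\[
0<\varepsilon\le\frac{10^{-7}\beta R^2}{k+(1-\theta)k^2}.
\]
For every $k$-product method, there are a model with $n\le6k+8$ and a pair $(x_0,v_0)$ with the
following properties. Assumptions \ref{asmp:seed}--\ref{asmp:rec}, \eqref{eq:theta}, and
\eqref{eq:beta} hold, the model is $(R,\varepsilon)$-localized at $(x_0,v_0)$, and the returned
point $x$ satisfies $J(x)-J^\star>\varepsilon$. For $\theta\ge1/2$, the model can be taken to be
the standard GMC model, that is, $\psi=\|\cdot\|_1$, $L=I$, $\C=\R^n$, and
$B=\sqrt{\theta/\lambda}\,A$.
\end{theo}

Put $q\coloneqq2k+2$ and $n'\coloneqq3k+4$. Let $H_0\in\R^{q\times q}$ have entries $1$ on the
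diagonal, $-1$ on the subdiagonal, and $0$ elsewhere. Its inverse is the lower triangular matrix
of ones, so
\begin{equation}\label{eq:H0}
\|H_0\|\le2,\qquad\|H_0^{-1}\|\le q,\qquad
\zeta_0\coloneqq(H_0H_0^\top)^{-1}e_1=(q,q-1,\dots,1).
\end{equation}
Fix a unit vector $u_1\in\R^{n'}$ orthogonal to $\one$. For $U=[u_1\ \cdots\ u_q]$ with
orthonormal columns orthogonal to $\one$, let
\[
H\coloneqq2I+U(H_0-2I)U^\top .
\]
Then $HU=UH_0$, $H^\top U=UH_0^\top$, and $H=2I$ on $(\ran U)^\perp$. Consequently,
$H\one=H^\top\one=2\cdot\one$, $\|H\|\le2$, and $HH^\top\succeq q^{-2}I$. The next lemma is the
usual resisting oracle \cite{Nemirovsky}.

\begin{lemm}\label{lemm:resist}
For every deterministic procedure that makes $k$ products with $H$ or $H^\top$ and returns
$d\in\R^{n'}$, there is $U$ as above for which $\ip{u_i}d=0$ for all $i\ge k+2$.
\end{lemm}

\begin{proof}
When the $i$th query vector $\xi_i$ is presented, choose a unit vector $u_{i+1}$ orthogonal to
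$\one$, $u_1,\dots,u_i$, and $\xi_1,\dots,\xi_i$. When $d$ is returned, choose the remaining
columns orthogonal to $\one$, the earlier columns, all queries, and $d$. This is possible
because $n'=q+k+2$. The vector $U^\top\xi_i$ is supported on its first $i$ coordinates, and
$H_0$ is bidiagonal. Hence the $i$th answer depends only on $u_1,\dots,u_{i+1}$ and agrees with
the final $H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
We use $\psi=0$ or $\psi=\|\cdot\|_1$. Both satisfy Assumptions \ref{asmp:seed}--\ref{asmp:rec}
with $W=I$ and $h(u,\sigma)=\psi(u)+|\sigma|$. They are positively homogeneous, so for
$c,\varrho>0$ the substitution
\[
(A,B,y,\lambda,x,v)\mapsto(cA,\ \varrho^{-1/2}B,\ c\varrho y,\ c^2\varrho\lambda,\
\varrho x,\ \varrho v)
\]
multiplies $J$, $\beta$, and $R$ by $c^2\varrho^2$, $c^2$, and $\varrho$, respectively. We may
thus assume $\beta=6$ and $R^2=2$, so that $\varepsilon\le1.2\cdot10^{-6}/(k+\mu k^2)$.

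For $\theta<1/2$, the classical least-squares example suffices. Take $\psi=0$, $B=O$, $L=I$,
$\lambda=1$, $\C=\R^{n'}$, $A=H$, $y=q^{-1/2}u_1$, and $x_0=v_0=0$. Then $J^\star=0$ is attained
at the unit vector $q^{-1/2}U\one$, and $0\in\mathcal V(x)$ for all $x$. By Lemma
\ref{lemm:resist}, we may assume that the output $x$ is orthogonal to $u_q$. The $q$ entries of
$U^\top(Hx-y)=H_0U^\top x-q^{-1/2}e_1$ then sum to $-q^{-1/2}$. Hence
$J(x)\ge1/(2q^2)\ge1/(32k^2)>\varepsilon$, since $\mu>1/2$.

From now on, let $\theta\ge1/2$.

\emph{Step 1: the instance.}
Put
\[
\eta\coloneqq\frac1{10(q+\mu q^2)},\qquad\varepsilon_0\coloneqq\frac\eta{4500}.
\]
Since $4\le q\le4k$ and $\mu\le1/2$, we have
\begin{equation}\label{eq:eta}
\eta q\le\tfrac1{10},\qquad\mu\eta q^2\le\tfrac1{10},\qquad\eta q^2\ge\tfrac1{10},\qquad
\varepsilon_0\ge\frac1{720000(k+\mu k^2)}>\varepsilon .
\end{equation}
Consider the GMC model on $\R^{n'}\times\R^{n'}$ with
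\[
A=[A_1\ A_2]\coloneqq\begin{bmatrix}I&H\\O&\sqrt\eta I\end{bmatrix},\quad
\lambda\coloneqq\theta(4-\eta)t,\quad x_0\coloneqq(4t\one,0),\quad v_0\coloneqq(0,t\one),
\]
where $t>0$ will be chosen large, depending only on $k$ and $\theta$. We have
$\|A\|^2\le1+4+\eta\le6$. The vector
$\rho\coloneqq\theta A(x_0-v_0)=\theta t\,(2\cdot\one,-\sqrt\eta\,\one)$ satisfies
\begin{equation}\label{eq:rho}
A_2^\top\rho=\lambda\one,\qquad\|A_1^\top\rho\|_\infty=2\theta t\le2\lambda/3 .
\end{equation}
With $b\coloneqq q^{-1/2}u_1$, let
\[
y\coloneqq Ax_0-\rho+\lambda(\one,-2\eta^{-1/2}\one)+(b,0),
\]
and note that $A^\top(\one,-2\eta^{-1/2}\one)=(\one,0)$. None of $y,\lambda,x_0,v_0$ depends on
$u_2,\dots,u_q$. Each product with $A,B,A^\top,B^\top$ can be simulated by one product with $H$
or $H^\top$. Therefore Lemma \ref{lemm:resist} applies.

\emph{Step 2: the cost function near $x_0$.}
Let $x=x_0+d$ with $d=(d_1,d_2)$ and $\|d\|\le3$. Let $\Pi$ be the orthogonal projection onto
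$\ran A_2$. Then $\Pi Ad=A_2\delta(d)$, where
\[
\delta(d)\coloneqq H^\top(HH^\top+\eta I)^{-1}d_1+d_2,\qquad
\|\delta(d)\|\le\|Ad\|/\sqrt\eta\le3\sqrt{6/\eta}.
\]
Put $v\coloneqq v_0+(0,\delta(d))$, so that $\theta A(x-v)=\rho+\theta(I-\Pi)Ad$. Choose $t$
with $t>3\sqrt{6/\eta}$ and $\lambda\ge24$. Then the first block of $x$ and the second block of
$v$ are positive. By \eqref{eq:rho},
\[
\theta A_2^\top A(x-v)=\lambda\one,\qquad
\|\theta A_1^\top A(x-v)\|_\infty\le2\lambda/3+3\sqrt6\le\lambda .
\]
These are the optimality conditions of the inner problem, so $v\in\mathcal V(x)$. Using
$\ip\rho{A_2\delta(d)}=\lambda\ip\one{\delta(d)}$, we find, up to constants independent of $d$,
\begin{align*}
\lambda\|v\|_1+\tfrac\theta2\|A(x-v)\|^2&=\text{const}+\ip\rho{Ad}
+\tfrac\theta2\|(I-\Pi)Ad\|^2,\\
\tfrac12\|y-Ax\|^2+\lambda\|x\|_1&=\text{const}+\ip{\rho-(b,0)}{Ad}+\tfrac12\|Ad\|^2
+\lambda\|d_2\|_1 .
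\end{align*}
Subtracting gives $J(x_0+d)=\text{const}+f(d)+\lambda\|d_2\|_1$, where
\[
f(d)\coloneqq\tfrac\mu2\|Ad\|^2+\tfrac\theta2\|\Pi Ad\|^2-\ip{(b,0)}{Ad}.
\]
On the ball $\|d\|\le3$ we have $\|\nabla f\|\le21$. Furthermore,
$f(d_1,0)=\frac12\|d_1\|_Y^2-\ip b{d_1}$ with
\[
Y\coloneqq\mu I+\theta HH^\top(HH^\top+\eta I)^{-1}=(HH^\top+\mu\eta I)(HH^\top+\eta I)^{-1}.
\]
From $HH^\top\succeq q^{-2}I$ and \eqref{eq:eta},
\begin{equation}\label{eq:Y}
Y\succeq\frac I{1+\eta q^2}\succeq\frac I{11\eta q^2}\succeq9\eta I .
\end{equation}
The minimizer of $f(\cdot,0)$ is
\[
d^\star\coloneqq Y^{-1}b=q^{-1/2}U(e_1+\theta\eta\zeta),\qquad
\zeta\coloneqq(H_0H_0^\top+\mu\eta I)^{-1}e_1 .
\]
Since $\|\zeta\|\le\|\zeta_0\|\le q^{3/2}$, we have $\|d^\star\|\le q^{-1/2}+\eta q\le0.6$. With
$x^\star\coloneqq x_0+(d^\star,0)$, it follows that
\begin{equation}\label{eq:growth}
J(x_0+d)-J(x^\star)\ge\tfrac12\|d_1-d^\star\|_Y^2+\|d_2\|\qquad\text{for }\|d\|\le3 .
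\end{equation}
Thus $x^\star$ is a local minimizer of the convex function $J$, and so $x^\star\in\mathcal S$.

\emph{Step 3: localization.}
Suppose that $J(x_0+d)\le J^\star+\varepsilon_0$. If $\|d\|\le3$, then \eqref{eq:Y} and
\eqref{eq:growth} give $\|d_1-d^\star\|\le0.01$ and $\|d_2\|\le0.01$, so $\|d\|<1$. The sublevel
set is convex and contains $x^\star$. Hence all of it lies in $\{\|d\|<1\}$.

Next, \eqref{eq:H0} gives
\[
\|\delta(d^\star,0)\|^2=\|H^\top(HH^\top+\mu\eta I)^{-1}b\|^2\le\ip b{(HH^\top)^{-1}b}=1 .
\]
Since $HH^\top(HH^\top+\eta I)^{-2}\preceq Y/\eta$, inequality \eqref{eq:growth} also gives
\[
\|\delta(d)-\delta(d^\star,0)\|\le\eta^{-1/2}\|d_1-d^\star\|_Y+\|d_2\|
\le\sqrt{2\varepsilon_0/\eta}+\varepsilon_0\le0.1 .
\]
So the inner minimizer $v$ of Step 2 satisfies
$\|x^\star-x_0\|^2+\|v-v_0\|^2\le0.6^2+1.1^2<2$. The model is therefore
$(R,\varepsilon_0)$-localized, and hence $(R,\varepsilon)$-localized.

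\emph{Step 4: the error of the method.}
Let $x_0+d$ be the output. By Lemma \ref{lemm:resist}, choose $U$ so that $d_1$ is orthogonal to
$u_{k+2},\dots,u_q$. The last $k+1$ entries of $\zeta_0$ have norm at least $\|\zeta_0\|/\sqrt8$,
because $8\sum_{i\le k+1}i^2\ge\sum_{i\le2k+2}i^2$. By \eqref{eq:H0} and \eqref{eq:eta},
\[
\|\zeta-\zeta_0\|=\mu\eta\,\|(H_0H_0^\top+\mu\eta I)^{-1}\zeta_0\|
\le\mu\eta q^2\|\zeta_0\|\le\|\zeta_0\|/10 .
\]
Hence the last $k+1$ entries of $\zeta$ have norm at least $\|\zeta_0\|/4$. Since
$\|\zeta_0\|^2\ge q^3/3$ and $\theta\ge1/2$,
\[
\|d_1-d^\star\|^2\ge\frac{\theta^2\eta^2}q\cdot\frac{q^3}{48}\ge\frac{\eta^2q^2}{192}.
\]
If $J(x_0+d)\le J^\star+\varepsilon_0$, then $\|d\|<1$ by Step 3. But then \eqref{eq:Y} and
\eqref{eq:growth} give $J(x_0+d)-J^\star\ge\eta/4224>\varepsilon_0$, a contradiction. Thus
$J(x_0+d)-J^\star>\varepsilon_0>\varepsilon$.
\end{proof}

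\begin{coro}\label{coro:complexity}
Let $\theta\in(0,1]$ and $0<\varepsilon\le10^{-8}\beta R^2$. Consider the
$(R,\varepsilon)$-localized models, of arbitrary dimension, that satisfy Assumptions
\ref{asmp:seed}--\ref{asmp:rec}, \eqref{eq:theta}, and \eqref{eq:beta}. The least $k$ for which
some $k$-product method achieves $J(x)-J^\star\le\varepsilon$ on all of them equals, up to
absolute constant factors,
\[
\min\Biggl\{\frac{\beta R^2}\varepsilon,\ \sqrt{\frac{\beta R^2}{(1-\theta)\varepsilon}}\Biggr\},
\]
where the second term is $\infty$ for $\theta=1$.
\end{coro}

\begin{proof}
The number $\nu_0$ in Theorem \ref{theo:upper}(b) depends only on data available to the method.
By that theorem and Remark \ref{rmrk:cost}, $O(k)$ products suffice once
$k+\mu k^2>22\cdot363\,\beta R^2/\varepsilon$. By Theorem \ref{theo:lower}, $k$ products do not
suffice if $k+\mu k^2\le10^{-7}\beta R^2/\varepsilon$. Solving both inequalities for $k$ proves
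the claim.
\end{proof}

\begin{rmrk}[Scope of the results]
Optimality is proved for the number of products with $A,B,A^\top,B^\top$ among deterministic
methods. The hard instances have dimension proportional to $k$ and, for $\theta\ge1/2$, a
nonzero initial point. We do not claim that the number of evaluations of \eqref{eq:T} is
optimal. The numerical constants have not been optimized, and the practical performance of
Algorithm \ref{alg} has not been tested.
\end{rmrk}

\section{Conclusion}\label{sect:concl}

We strengthened the convergence theorem for GME-MI models to a sharp complexity result. The
proposed algorithm converges to a global minimizer under weaker assumptions, with objective
error $O(1/(k+(1-\theta)k^2))$ after $O(k)$ products with the measurement and shaping matrices.
No deterministic method improves this rate by more than a constant factor. Compared with convex
regularization, Moreau enhancement therefore multiplies the worst-case number of products at
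high accuracy by a factor of order $(1-\theta)^{-1/2}$, and acceleration is lost exactly at
$\theta=1$.

\appendix

\section{Validity of Assumptions \ref{asmp:form} and \ref{asmp:rec}}\label{app:valid}

In \cite[Assumption 2]{Kuroda}, $P_\C$ is computable and
$\varphi(u,\sigma)=f(u,\sigma)+g(M_0\sigma)$ with prox-friendly $f$ and $g$ and a matrix $M_0$.
Put $h(u,\sigma,\xi)\coloneqq f(u,\sigma)+g(\xi)$ and
$W(u,\sigma)\coloneqq(u,\sigma,M_0\sigma)$. Then $h$ is prox-friendly and $\varphi=h\circ W$.
With $\bar M_0\coloneqq[O\ M_0]$, \cite[Assumption 3(iii)]{Kuroda} reads
\[
0\in\ri(\dom g-\bar M_0\dom f)=\ri\dom g-\bar M_0(\ri\dom f).
\]
This says that $\ran W$ meets $\ri\dom f\times\ri\dom g=\ri\dom h$, so Assumption
\ref{asmp:form} holds.

The symmetry in \cite[Assumption 3(i)]{Kuroda} makes $\psi$ even. The convex cone in Assumption
\ref{asmp:rec} is then symmetric, and hence a subspace. Assumption 3(ii) of \cite{Kuroda} is not
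needed.

\section{Proof of Lemma \ref{lemm:cert}}\label{app:cert}

(a) The Fenchel--Young inequality gives $\Lambda(u',\sigma',a')\le\varphi(u',\sigma')$ for all
arguments, with equality at $(u,\sigma,a)$. Since $W^\top a=(r,0)$,
\[
\varphi(u,\sigma)+\ip r{u'-u}=\Lambda(u',\sigma',a)\le\varphi(u',\sigma').
\]
Taking $u'=u$ shows that $\varphi(u,\sigma)=\psi(u)$. Both claims follow.

(b) Let $\|u\|\le\rho$ and $r\in\partial\psi(u)$. Below, ``bounded'' means bounded in terms of
$h,W,\rho$. The vector $r$ is bounded by Fact \ref{fact}(c). Choose $\sigma$ with
$\varphi(u,\sigma)=\psi(u)$. Then $\omega\coloneqq(u,\sigma)$ lies in the closed convex set
\[
\Bigl\{(u',\sigma')\ \Big|\ \|u'\|\le\rho,\
\varphi(u',\sigma')\le\max_{\|u''\|\le\rho}\psi(u'')\Bigr\}.
\]
Every recession direction of this set has the form $(0,d)$, and $d=0$ by Assumption
\ref{asmp:seed}. So $\omega$ is bounded. Since
$\varphi(u',\sigma')\ge\psi(u')\ge\varphi(\omega)+\ip r{u'-u}$, we have
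$(r,0)\in\partial\varphi(\omega)$. Fact \ref{fact}(b) gives $a\in\partial h(W\omega)$ with
$W^\top a=(r,0)$.

Let $\mathcal U$ be the subspace parallel to the affine hull of $\dom h$. Adding an element of
$\mathcal U^\perp\cap\ker W^\top$ to $a$ preserves both of its properties. We may therefore take
$a$ in the orthogonal complement of that intersection, on which the linear map
$a\mapsto(P_{\mathcal U}a,W^\top a)$ is injective. As $W^\top a$ is bounded, it remains to bound
$P_{\mathcal U}a$.

Fix $\omega_0$ with $W\omega_0\in\ri\dom h$. By Fact \ref{fact}(c), there are $c\in\R$ and
$\varrho>0$ such that every $d\in\mathcal U$ with $\|d\|\le\varrho$ satisfies
\[
c\ge h(W\omega_0+d)\ge\psi(u)+\ip{(r,0)}{\omega_0-\omega}+\ip ad .
\]
Maximizing over $d$ bounds $\varrho\|P_{\mathcal U}a\|$.

(c) Let $\mathcal K$ be the subspace in Assumption \ref{asmp:rec}. By Fact \ref{fact}(a), the
inner objective in \eqref{eq:model} is invariant under translations in $\mathcal K$. So we may
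minimize it over $\mathcal K^\perp$.

The nonempty sublevel sets of $\psi+\frac14\|B\cdot\|^2$ in $\mathcal K^\perp$ are compact.
Indeed, a recession direction $d$ of such a set satisfies $Bd=0$, because $\psi$ is bounded
below. It then satisfies $\psi^\infty(d)\le0$, so $d\in\mathcal K\cap\mathcal K^\perp=\{0\}$.
Finally,
\[
\psi(v)+\tfrac12\|B(Lx-v)\|^2\ge\psi(v)+\tfrac14\|Bv\|^2-\tfrac12\|BLx\|^2,
\]
and the infimum of the left-hand side is at most $\psi(Lx)$. Hence this infimum is attained at
some $v\in\mathcal K^\perp$ with $\psi(v)+\frac14\|Bv\|^2\le\psi(Lx)+\frac12\|BLx\|^2$. The
right-hand side is bounded on $X$, which proves the claim. \qed

\end{document}
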